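\documentclass[11pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newcommand{\C}{{\mathbb C}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\conj}[1]{\overline{#1}}
\newcommand{\fac}[1]{[{#1}]_F}
\newcommand{\fte}[1]{[\kern-1.5pt[{#1}]\kern-1.5pt]_F}
\newcommand{\feq}[1]{[\kern-1.5pt[\kern-1.5pt[{#1}]\kern-1.5pt]\kern-1.5pt]_F}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Classifying equicorrelational sequences]{A short proof of the classification of equicorrelational sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The aperiodic autocorrelation of a finitely supported sequence records the magnitude of its Fourier transform but not the phase, so essentially different sequences can share it.
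Working over any subfield of $\C$ closed under complex conjugation, Katz, Rahman, and Ward listed and counted, up to shift and scaling, the sequences whose autocorrelation is a positive multiple of that of a given sequence.
We give a shorter, self-contained proof of their whole theorem.
The list comes from putting one fraction in lowest terms, without factoring the unknown sequence or comparing factorizations of autocorrelation functions.
The remaining assertions follow from the fact that conjugate reversal turns the lexicographically ordered list back to front.
\end{abstract}

\maketitle

\section{Introduction}

A diffraction experiment measures the magnitude of a Fourier transform and loses its phase.
What survives is the autocorrelation, which is also the quantity that governs how well a sequence serves for ranging or synchronization.
In both settings one wants to know which sequences have a given autocorrelation.
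Katz, Rahman, and Ward \cite{KRW} answered this question for sequences whose terms lie in a prescribed field closed under complex conjugation.
This note gives a simpler proof of their theorem, and uses their terminology.

A {\it sequence} is a Laurent polynomial $x=\sum_j x_j z^j \in \C[z,z^{-1}]$.
Its {\it conjugate} is $\conj{x}=\sum_j \conj{x_j} z^{-j}$, and its {\it autocorrelation function} is $x\conj{x}$, in which $z^k$ has coefficient $\sum_j x_{j+k}\conj{x_j}$.
Sequences $x$ and $y$ are {\it equicorrelational} if $x\conj{x}=t y\conj{y}$ for some real $t>0$.
They are {\it associates}, written $x \sim y$, if $x=\lambda z^k y$ for some $\lambda\in\C^\times$ and $k\in\Z$.
Associates are equicorrelational, with $t=|\lambda|^2$, and so are $x$ and $\conj{x}$.
Accordingly, equicorrelationality of $x$ and $y$ is called {\it trivial} if $x\sim y$ or $x\sim\conj{y}$, and {\it nontrivial} otherwise.
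If $\conj{x}\sim x$, then $x$ is a {\it generalized palindrome}.

Sets are conjugated elementwise, and a set equal to its conjugate is {\it self-conjugate}.
Let $F$ be a self-conjugate subfield of $\C$, such as $\Q$ or a cyclotomic field, and let $R=F[z,z^{-1}]$.
Each $x\in R$ lies in three nested classes.
Its {\it associate class} $\fac{x}$ consists of its multiples by units of $R$.
Its {\it trivial equicorrelationality class} $\fte{x}$ consists of the elements of $R$ trivially equicorrelational to it.
Its {\it equicorrelationality class} $\feq{x}$ consists of all elements of $R$ equicorrelational to it.

Let $\N=\{0,1,2,\ldots\}$.
Given $g_1,\ldots,g_n\in R$ and $e\in\N^n$, we abbreviate $g_1^{e_1}\cdots g_n^{e_n}$ to $g^e$, and its conjugate to $\conj{g}^{\,e}$.
Empty products equal $1$, and $\leq$ denotes the lexicographic order on $\N^n$.

\begin{theorem}[{Katz--Rahman--Ward \cite[Theorem 1.1]{KRW}}]\label{main}
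Let $F$ be a self-conjugate subfield of $\C$, let $R=F[z,z^{-1}]$, and let $f\in R$.
For $f=0$, the classes $\fac{f}$, $\fte{f}$, and $\feq{f}$ all equal $\{0\}$.
For $f\neq 0$, write
\[
f=u\,p\,g^b\,\conj{g}^{\,c}, \qquad p=f_1^{a_1}\cdots f_m^{a_m},
\]
with $u$ a unit of $R$, $a\in\N^m$, and $b,c\in\N^n$.
Here $f_1,\ldots,f_m$, $g_1,\ldots,g_n$, $\conj{g_1},\ldots,\conj{g_n}$ are pairwise nonassociate irreducibles of $R$, each $f_i$ is a generalized palindrome, and no $g_j$ is.
Then
\begin{align}
\feq{f}
&=\bigcup_{\substack{b',c'\in\N^n\\ b'+c'=b+c}} \fac{p\,g^{b'}\conj{g}^{\,c'}} \label{first}\\
&=\bigcup_{\substack{b',c'\in\N^n\\ b'+c'=b+c\\ b'\leq c'}} \fte{p\,g^{b'}\conj{g}^{\,c'}}. \label{second}
\end{align}
Moreover, the following hold with $N=\prod_{j=1}^n (b_j+c_j+1)$.
\begin{enumerate}[label=(\roman*)]
\item\label{count-first} The union \eqref{first} has $N$ terms, and they are pairwise disjoint. The number $N$ is odd exactly when all the $b_j+c_j$ are even.
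\item\label{count-second} The union \eqref{second} has $\lceil N/2\rceil$ terms, and they are pairwise disjoint.
\item\label{pairs} Exactly one term of \eqref{first} is self-conjugate if $N$ is odd, and none is if $N$ is even. The other terms fall into conjugate pairs. The terms of \eqref{second} are the unions of these pairs and, when $N$ is odd, the self-conjugate term by itself.
\item\label{nontrivial} Some element of $R$ is nontrivially equicorrelational to $f$ exactly when $N\geq 3$.
\end{enumerate}
\end{theorem}

Our proof has two steps.
First, we divide an unknown $h\in\feq{f}$ by $p\,g^{b+c}$, the member of the class in which no $\conj{g_j}$ appears.
In lowest terms the quotient is a unit times $\conj{d}/d$, and $d$ must divide $g^{b+c}$.
This gives \eqref{first}.
Second, we number the terms of \eqref{first} as $K_1,\ldots,K_N$ in increasing order of $b'$ and observe that $\conj{K_i}=K_{N+1-i}$.
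The rest of the theorem describes this list folded in half.

\begin{remark}
The proof in \cite[Section 3]{KRW} is also elementary, and both proofs rely on unique factorization, as the statement itself does.
The simplification lies in removing three parts of that argument.
\begin{enumerate}[label=(\alph*)]
\item There, $h$ is factored with three unknown exponent vectors, which are constrained by comparing multiplicities in $h\conj{h}$ and $f\conj{f}$ for each kind of irreducible. Here the only unknown is a divisor of a given polynomial, and there are no multiplicity equations.
\item Equal multiplicities show that two autocorrelation functions differ by a unit, and \cite[Lemma 2.10]{KRW} shows that such a unit is a positive constant. We do not need this fact, since our representatives have exactly the same autocorrelation function.
\item There, classes with and without generalized palindromes are analyzed separately \cite[Lemmas 2.11 and 2.12]{KRW}. The self-conjugate class is then found by solving $b'=c'$, and its existence is matched with the parity of $N$. Here all of this is replaced by the identity $\conj{K_i}=K_{N+1-i}$.
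\end{enumerate}
\end{remark}

\begin{remark}
For $F=\C$, the description of equicorrelational sequences by their roots goes back to Fej\'er \cite{Fejer}; see Beinert and Plonka \cite[Theorem 2.4]{BP}.
A product formula like that for $N$ is given over $\C$ in \cite[Corollary 31]{UFCB}.
The principle that every ambiguity comes from conjugating a factor appears in the work of Rosenblatt and Seymour on homometric sets \cite{RS}; see also \cite[Theorem 2.3]{BP} and \cite[Section 3]{GKR}.
Lemma \ref{fraction} below is this principle with a coprimality condition retained, and we claim no novelty for it.
Indeed, up to a monomial, $\conj{d}/d$ is the standard form of an all-pass filter \cite{Kabal} and of a rational inner function \cite[Theorem 5.2.5]{Rudin}.
The sequence $p\,g^{b+c}$ plays the role that the minimum-phase factor plays in filter theory, and the folding imitates the familiar pairing of complementary divisors of an integer.
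Our contribution is to combine these devices into a proof of Theorem \ref{main}.
None of the cited results is assumed.
\end{remark}

Section \ref{prelim} records basic facts about $R$ and proves the one lemma we need.
Section \ref{proof} proves the theorem.

\section{Preliminaries}\label{prelim}

From now on, $F$ is a self-conjugate subfield of $\C$ and $R=F[z,z^{-1}]$.
This ring is a unique factorization domain whose units are the $\lambda z^k$ with $\lambda\in F^\times$ and $k\in\Z$.
Divisibility and coprimality always refer to $R$.

If $x=\lambda z^k y$ with $x,y$ nonzero elements of $R$ and $\lambda\in\C^\times$, then $\lambda$ is a coefficient of $x$ divided by one of $y$, so $\lambda\in F^\times$.
Thus on $R$ the relation $\sim$ is equality up to a unit of $R$.
Conjugation is a ring automorphism of $R$ that is its own inverse, so it preserves units, divisibility, and coprimality.
The definitions therefore give
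\begin{equation}\label{classes}
\conj{\fac{x}}=\fac{\conj{x}}
\qquad\text{and}\qquad
\fte{x}=\fac{x}\cup\fac{\conj{x}}
\qquad\text{for all } x\in R.
\end{equation}

\begin{lemma}\label{fraction}
If $h,r\in R$ are nonzero and equicorrelational, then $h\sim r\,\conj{d}/d$ for some divisor $d$ of $r$ that is coprime to $\conj{d}$.
\end{lemma}
\begin{proof}
Cancel a greatest common divisor to write $h/r=x/d$ in lowest terms, with $d\mid r$.
We have $h\conj{h}=t r\conj{r}$, where $t\in F^\times$ by the observation above, and so
\[
\frac{x}{d}=\frac{t\,\conj{d}}{\conj{x}}.
\]
The right side is also in lowest terms, because conjugation preserves coprimality.
In a unique factorization domain, a fraction in lowest terms determines its numerator up to a unit.
Hence $x\sim\conj{d}$, which gives both assertions.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{proof}

The case $f=0$ holds because $h\conj{h}=0$ only when $h=0$.
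Let $f\neq 0$, and put
\[
s=b+c,\qquad
E=\prod_{j=1}^n\{0,1,\ldots,s_j\},\qquad
r_e=p\,g^e\,\conj{g}^{\,s-e}\quad\text{for } e\in E.
\]
The terms of \eqref{first} are the classes $\fac{r_e}$, with $(b',c')=(e,s-e)$.
They are pairwise disjoint because $g_j$ divides $r_e$ exactly $e_j$ times.
Their number is $|E|=\prod_j(s_j+1)=N$, which is odd exactly when every $s_j$ is even.
This proves \ref{count-first}.

The product $r_e\conj{r_e}=p\,\conj{p}\,g^s\,\conj{g}^{\,s}$ does not depend on $e$, and $f\sim r_b$.
So every $\fac{r_e}$ lies in $\feq{f}$.
Conversely, any $h\in\feq{f}$ is nonzero and equicorrelational to $r_s=p\,g^s$.
By Lemma \ref{fraction}, $h\sim p\,g^s\,\conj{d}/d$ for some divisor $d$ of $p\,g^s$ coprime to $\conj{d}$.
No $f_i$ divides $d$, since otherwise $f_i\sim\conj{f_i}$ would divide $\conj{d}$ too.
Thus $d\sim g^e$ for some $e\in E$, and $h\sim p\,g^{s-e}\,\conj{g}^{\,e}=r_{s-e}$.
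This proves \eqref{first}.

Now list the classes $\fac{r_e}$ as $K_1,\ldots,K_N$ in increasing lexicographic order of $e$.
The map $e\mapsto s-e$ is an order-reversing permutation of $E$, so it sends the $i$th element to the $(N+1-i)$th.
Since $\conj{p}\sim p$, we have $\conj{r_e}\sim r_{s-e}$, and \eqref{classes} gives
\[
\conj{K_i}=K_{N+1-i}.
\]
The condition $b'\leq c'$ now reads $i\leq N+1-i$.
So by \eqref{classes}, the terms of \eqref{second} are
\[
K_i\cup K_{N+1-i},\qquad 1\leq i\leq\lceil N/2\rceil.
\]
These pair the first class with the last, the second with the next to last, and so on.
A class is its own partner only if it is in the middle of the list, and there is a middle class exactly when $N$ is odd.
This proves \eqref{second}, \ref{count-second}, and \ref{pairs}.
Finally, $\fte{f}$ is one of these $\lceil N/2\rceil$ terms, so it is a proper subset of $\feq{f}$ exactly when $N\geq 3$.
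This is \ref{nontrivial}.\qed

\end{document}
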